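# ON THE FINITE TERMINATION OF AN OVER-RELAXED NEWTON METHOD FOR NONLINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that Newton's method for continuously differentiable inequalities in $n$ variables becomes locally finite, with no perturbation of the inequalities, when its step is multiplied by a constant $\lambda\in(1,2]$. No other positive constant works for all systems. Started near a boundary point where the active gradients are positively linearly independent with modulus $\theta$, the method reaches a feasible point in at most $\lfloor\theta^{-2}\rfloor$ steps, a bound which is attained, and for fixed $\lambda<2$ in $O(n\log(2/\theta))$ steps. For strictly feasible convex systems with locally Lipschitz gradients we bound the number of steps from every starting point.

## 1. Introduction

When a circuit is tuned, or a control system is designed to a list of specifications, the task is to produce a point satisfying

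$$g^j(x)\le 0,\quad j=1,2,\ldots,m. \tag{1.1}$$

A sequence that only approaches the feasible set does not accomplish this. The Newton method of Pshenichnyi [1] and Robinson [2] replaces $x$ by $x+v(x)$, where $v(x)$ is the shortest vector satisfying the linearized inequalities. It converges quadratically near a regular solution, but when the $g^j$ are strictly convex it never passes from an infeasible point to a feasible one.

Polak and Mayne [3] made the method finite by applying it to shifted systems $g^j(x)+\varepsilon_i\le0$, with $\varepsilon_i$ decreasing slowly enough for quadratic convergence to overtake it. Later finite Newton methods [4,5] also redirect the step toward the interior. Finite subgradient and projection methods commonly use a similar device, a sequence of shifts or additive overshoots [6–10], even when they are already over-relaxed [11].

An older idea needs no shift. Motzkin and Schoenberg [12] proved that reflection in a most violated inequality solves a strictly feasible linear system finitely, and that repeated reflection in a convex body terminates. Goffin [13] extended the first result to relaxation factors in an interval depending on the system. No factor below 2 works for all systems when inequalities are treated one at a time (see Example 4.3). These results concern projections onto fixed convex sets. Newton's method projects onto a polyhedron which changes at every iteration and need not contain the feasible set.

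This leads us to ask whether the shifts in [3] can be dropped altogether, by keeping Newton's direction and only lengthening the step:

$$x_{k+1}=x_k+\lambda v(x_k). \tag{1.2}$$

Under the regularity assumption of [3], they can, locally, exactly when $1<\lambda\le2$. The number of steps is then bounded by the geometry of the active gradients alone (Theorem 2.1), and is at most $\min\{m,n\}$ if $\lambda$ is close enough to 1. A safeguarded version stops whenever its iterates are bounded (Theorem 2.2). For smooth, strictly feasible convex systems no safeguard is needed (Theorem 3.1). Section 4 shows that one local bound is exact and the other is asymptotically within a factor of two.

We do not claim that (1.2) is locally faster than a well-chosen shift. Its advantages are that it has no schedule to tune, that it is unaffected by rescaling the individual $g^j$, and that for feasible convex systems its subproblem is always consistent. Superlinear convergence plays no part in the proofs. The main estimate has the form of Novikoff's perceptron bound [14] (see also [15]), but the steps in (1.2) may be arbitrarily short. We compensate by weighting earlier Newton points in the potential function.

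## 2. The Algorithm

Let $g:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, with Jacobian $g'$. Norms are Euclidean. We write $\psi(x)\triangleq\max_j g^j(x)$, $I(x)\triangleq\{j\mid g^j(x)\ge0\}$, and

$$G(x,y)\triangleq g(x)+g'(x)(y-x).$$

The Newton direction, when it exists, is

$$v(x)\triangleq\arg\min\{\|v\|^2\mid G(x,x+v)\leqq0\}. \tag{2.1}$$

It vanishes exactly when $x$ is feasible.

Call $x$ *regular* if $0\notin\operatorname{co}\{\nabla g^j(x)\mid j\in I(x)\}$. Our local results use the first assumption below. The second, which is the regularity assumption of [3], is used only in Theorem 2.2.

**Assumption 2.1.** The point $x^*$ is regular and $\psi(x^*)=0$. □

**Assumption 2.2.** Every $x\in\mathbb R^n$ is regular. □

Under Assumption 2.1, let $S$ be the span of the gradients $\nabla g^j(x^*)$, $j\in I(x^*)$. Let $p\triangleq\dim S\le\min\{m,n\}$ and

$$\theta\triangleq\operatorname{dist}\Big(0,\ \operatorname{co}\Big\{\frac{\nabla g^j(x^*)}{\|\nabla g^j(x^*)\|}\ \Big|\ j\in I(x^*)\Big\}\Big)\in(0,1]. \tag{2.2}$$

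Normalizing the nearest point of this hull gives a unit vector $e$ with $\langle\nabla g^j(x^*),e\rangle\ge\theta\|\nabla g^j(x^*)\|$ for all $j\in I(x^*)$.

**Algorithm 2.1** (Over-Relaxed Newton Method).

*Parameter:* $\lambda\in(1,2]$.

*Data:* $x_0\in\mathbb R^n$.

*Step 0:* Set $k=0$.

*Step 1:* If $\psi(x_k)\le0$, stop.

*Step 2:* Set $x_{k+1}=x_k+\lambda v(x_k)$, increase $k$ by one and go to Step 1. □

A *run of length $N$* consists of $N$ consecutive steps, so that $x_0,\ldots,x_{N-1}$ are infeasible. For a run we write

$$\mu\triangleq\lambda-1,\qquad v(x_k)=-d_ku_k,\quad d_k>0,\quad\|u_k\|=1,\qquad y_k\triangleq x_k+v(x_k). \tag{2.3}$$

We call $y_k$ the Newton point. Since $y_k-y_{k+1}=\mu d_ku_k+d_{k+1}u_{k+1}$,

$$d_{k+1}\le\mu d_k+\langle u_{k+1},y_k-y_{k+1}\rangle. \tag{2.4}$$

The optimality conditions for (2.1) give multipliers $\xi_k^j\ge0$ with $\xi_k^jG^j(x_k,y_k)=0$ and $u_k=\sum_j\xi_k^j\nabla g^j(x_k)$. Consequently

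$$\langle u_k,y-y_k\rangle=\sum_j\xi_k^jG^j(x_k,y)\quad\text{for all }y\in\mathbb R^n. \tag{2.5}$$

The first lemma shows that, near $x^*$, the half space $\langle u_k,y-y_k\rangle\le0$ almost contains all the earlier Newton points.

**Lemma 2.1:** Suppose that Assumption 2.1 holds. Then $v(x)$ exists for $x$ near $x^*$, and $v(x)\to0$ as $x\to x^*$. Given $N$ and $\eta>0$, every run of length at most $N$ that starts close enough to $x^*$ satisfies

$$\langle u_k,e\rangle\ge\theta-\eta,\qquad\operatorname{dist}(u_k,S)\le\eta,\qquad\|y_k-x_0\|\le\eta \tag{2.6}$$

for all its indices $k$, and

$$\langle u_k,y_i-y_k\rangle\le\eta d_i\quad\text{for }i<k. \tag{2.7}$$

**Proof:** Choose $M>0$ such that $\langle\nabla g^j(x),e\rangle\ge1/M$ for $j\in I(x^*)$ and $x$ near $x^*$. The other constraints are strictly satisfied at $x^*$. Hence $-M\max\{\psi(x),0\}e$ is admissible in (2.1) for $x$ near $x^*$, which proves the first assertion.

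Let $B$ be a small ball about $x^*$, and let

$$\omega\triangleq\max_j\sup_{x,x'\in B}\|\nabla g^j(x)-\nabla g^j(x')\|.$$

If $x_0$ is close enough to $x^*$, all the $x_k$ and $y_k$ of the run lie in $B$, and $\xi_k^j=0$ for $j\notin I(x^*)$. From $\langle u_k,e\rangle\le1$ we get $\sum_j\xi_k^j\le M$.

The vector $u_k^*\triangleq\sum_j\xi_k^j\nabla g^j(x^*)\in S$ therefore satisfies $\|u_k-u_k^*\|\le M\omega$ and $\langle u_k^*,e\rangle\ge\theta\|u_k^*\|$. Thus $\langle u_k,e\rangle\ge\theta-2M\omega$, and (2.6) holds when $B$ is small.

Next, $G(x_i,y_i)\leqq0$, and

$$G(x_k,y_i)-G(x_i,y_i)=[g(x_k)-g(x_i)-g'(x_k)(x_k-x_i)]+[g'(x_k)-g'(x_i)]v(x_i).$$

By (2.5) and the mean value theorem,

$$\langle u_k,y_i-y_k\rangle\le M\omega\,(\|x_k-x_i\|+d_i). \tag{2.8}$$

If $3M\omega\le1$, then (2.4) and (2.8) give $d_{i+1}\le2d_i$. Hence $\|x_k-x_i\|+d_i\le2^Nd_i$, and (2.7) follows on shrinking $B$ until $2^NM\omega\le\eta$. □

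The next lemma is the main estimate. Its weights make every step, however short, reduce a potential by a fixed amount.

**Lemma 2.2:** Consider a run of length $N$, a point $z\in\mathbb R^n$ and a number $w>0$. Define

$$T_0\triangleq1,\qquad c_k\triangleq\max\Big\{0,\frac{w-\lambda T_kd_k}{\mu d_k}\Big\},\qquad T_{k+1}\triangleq T_k+c_k.$$

a) We have $c_kd_k\le w/\mu$ and $\sum_kc_kd_k^2\le w^2/(4\mu)$.

b) If, for every $k<N$,

$$\langle u_k,z-y_k\rangle+\sum_{i<k}c_i\langle u_k,y_i-y_k\rangle\le-w, \tag{2.9}$$

then $Nw^2\le\|z-x_0\|^2$.

**Proof:** a) The first inequality is immediate. If $c_k>0$, then $w=(T_k+\mu T_{k+1})d_k$, so that $w^2\ge4\mu T_kT_{k+1}d_k^2$. Thus, for every $k$,

$$c_kd_k^2\le\frac{w^2}{4\mu}\Big(\frac1{T_k}-\frac1{T_{k+1}}\Big),$$

and the sum telescopes.

b) Let

$$W_k\triangleq(z-x_k)+\sum_{i<k}c_i(y_i-x_k).$$

The weights in $W_k$ add up to $T_k$. Since $x_k-x_{k+1}=\lambda d_ku_k$ and $y_k-x_{k+1}=\mu d_ku_k$,

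$$W_{k+1}=W_k+w_ku_k,\qquad w_k\triangleq(\lambda T_k+\mu c_k)d_k=\max\{w,\lambda T_kd_k\}.$$

By (2.9), $\langle u_k,W_k\rangle\le-w-T_kd_k$. Because $\lambda\le2$, we also have $w\le w_k\le w+2T_kd_k$. Therefore

$$\|W_{k+1}\|^2\le\|W_k\|^2-w_k(2w+2T_kd_k-w_k)\le\|W_k\|^2-w^2. \tag{2.10}$$

Summing over $k$ gives $Nw^2\le\|W_0\|^2=\|z-x_0\|^2$. □

For $\lambda<2$ there is a second obstruction to long runs: they produce too many linearly independent vectors. Part b) below is a variant of the classical fact about mutually obtuse vectors in an open half space.

**Lemma 2.3:** a) Suppose that a run of length $N$ satisfies (2.7), with $\rho\triangleq\mu+\eta\le1$. Then there are vectors $q_0,\ldots,q_{N-1}\in\operatorname{co}\{u_0,\ldots,u_{N-1}\}$ such that

$$\langle q_i,q_k\rangle\le\eta/\mu+\rho^{k-i}\quad\text{for }i<k. \tag{2.11}$$

b) Let $\bar e$ be a unit vector and $\tau>0$. Any vectors $q_i$ with $\langle q_i,\bar e\rangle\ge\tau$, and $\langle q_i,q_k\rangle<\tau^2$ for $i\ne k$, are linearly independent.

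**Proof:** a) Let

$$s_i\triangleq\mu d_i+\lambda\sum_{i<t<N}d_t,\qquad q_i\triangleq\frac{y_i-x_N}{s_i}=\frac1{s_i}\Big(\mu d_iu_i+\lambda\sum_{i<t<N}d_tu_t\Big).$$

By (2.4), $d_{t+1}\le\rho d_t$, and termwise comparison gives $s_{i+1}\le\rho s_i$. For $i<k\le t<N$,

$$\langle y_i-x_N,u_t\rangle=\langle y_i-y_t,u_t\rangle+\langle y_t-x_N,u_t\rangle\le\eta d_i+s_t\le(\eta/\mu+\rho^{k-i})s_i. \tag{2.12}$$

Since $q_k$ is a convex combination of the $u_t$ with $t\ge k$, (2.11) follows.

b) Pairing a nontrivial linear dependence with $\bar e$ shows that it has coefficients of both signs. It can thus be written as $q=\sum_{i\in P}\alpha_iq_i=\sum_{k\in Q}\beta_kq_k$, with $P,Q$ disjoint and nonempty and all coefficients positive. Then

$$\|q\|^2<\tau^2\Big(\sum_P\alpha_i\Big)\Big(\sum_Q\beta_k\Big)\le\langle q,\bar e\rangle^2,$$

which is impossible. □

**Theorem 2.1:** Suppose that Assumption 2.1 holds and $\lambda\in(1,2]$. There is a neighborhood of $x^*$, depending on $g$ and $\lambda$, from every point of which Algorithm 2.1 is well defined and has the following properties.

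a) It stops at a feasible point after at most $\lfloor\theta^{-2}\rfloor$ steps.

b) If $\lambda<2$, it stops after at most $p\ell$ steps, where

$$\ell\triangleq1+\Big\lfloor\frac{2\log(1/\theta)}{\log(1/(\lambda-1))}\Big\rfloor. \tag{2.13}$$

In particular, $p$ steps suffice when $1<\lambda<1+\theta^2$.

**Proof:** By Lemma 2.1, any fixed number of iterations is well defined from points close enough to $x^*$.

a) Suppose that runs of length $N$ start arbitrarily close to $x^*$. Given $\eta\in(0,\theta/2)$, take one satisfying (2.6) and (2.7), and set

$$z=x_0-e,\qquad w=\frac{\theta-2\eta}{1+N\eta/\mu}.$$

By Lemma 2.2 a), the left side of (2.9) is at most $-\theta+2\eta+N\eta w/\mu=-w$. Hence $Nw^2\le1$. Letting $\eta\to0$ gives $N\le\theta^{-2}$.

b) Suppose that runs of length $p\ell+1$ start arbitrarily close to $x^*$. For each small $\eta$, Lemmas 2.1 and 2.3 a) supply vectors $q_0,q_\ell,\ldots,q_{p\ell}$ in the unit ball. Let $\eta\to0$ along a sequence on which they converge.

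The $p+1$ limits lie in $S$. Their inner products with $e$ are at least $\theta$, and their mutual inner products are at most $\mu^\ell<\theta^2$. By Lemma 2.3 b) they are linearly independent, contradicting $\dim S=p$. □

The proof of Lemma 2.1 remains valid if every Jacobian $g'(x_k)$ is replaced by $g'(x_0)$. Thus Theorem 2.1 also holds with a single Jacobian evaluation.

With slightly more smoothness, the bound $p$ can be obtained without knowing $\theta$.

**Corollary 2.1:** Suppose that Assumption 2.1 holds and $g'$ is Lipschitz near $x^*$. If Algorithm 2.1 uses the step lengths $\lambda_k=1+\min\{1,\|v(x_k)\|^{1/2}\}$, then from every point close enough to $x^*$ it stops after at most $p$ steps.

**Proof:** Lemma 2.1 and (2.4) hold, with the same proofs, for step lengths varying in $(1,2]$. Suppose that there are runs of length $N=p+1$ with $x_0\to x^*$. Then $\mu_k\triangleq\lambda_k-1=d_k^{1/2}\to0$.

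In (2.8) we may now replace $\omega$ by a constant times $\|x_k-x_i\|$. Hence $\langle u_k,y_i-y_k\rangle\le O(d_i^2)$ and $d_{k+1}=O(\mu_kd_k)$. Put

$$s_i=\mu_id_i+\sum_{i<t<N}\lambda_td_t,\qquad q_i=(y_i-x_N)/s_i.$$

Then $s_t=O(\mu_td_t)$, while $s_i\ge\max\{\mu_id_i,d_t\}$ for $t>i$. The decomposition in (2.12) gives $\langle q_i,u_t\rangle\le O(\mu_i+\mu_t)$ for $t>i$.

Passing to a subsequence, we obtain $p+1$ limit vectors in $S$ with nonpositive mutual inner products and inner products at least $\theta$ with $e$. This contradicts Lemma 2.3 b). □

Far from the feasible set, (2.1) may be inconsistent. As in [3], we then fall back on a gradient step for

$$f(x)\triangleq\tfrac12\sum_j\max\{g^j(x),0\}^2.$$

An over-relaxed step need not reduce $f$, so we monitor the lengths of the Newton directions instead.

**Algorithm 2.2.**

*Parameters:* $\lambda\in(1,2)$, $\gamma\in(\lambda-1,1)$, $\alpha,\beta\in(0,1)$.

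*Data:* $x_0\in\mathbb R^n$, $\Delta_0>0$.

*Step 0:* Set $k=0$.

*Step 1:* If $\psi(x_k)\le0$, stop.

*Step 2:* If $v(x_k)$ exists and $\|v(x_k)\|\le\Delta_k$, accept it: set $x_{k+1}=x_k+\lambda v(x_k)$ and $\Delta_{k+1}=\gamma\|v(x_k)\|$, and go to Step 4.

*Step 3:* Set $x_{k+1}=x_k-t\nabla f(x_k)$ and $\Delta_{k+1}=\Delta_k$, where $t$ is the largest of $1,\beta,\beta^2,\ldots$ for which $f(x_{k+1})\le f(x_k)-\alpha t\|\nabla f(x_k)\|^2$.

*Step 4:* Increase $k$ by one and go to Step 1. □

**Theorem 2.2:** Under Assumption 2.2, Algorithm 2.2 either stops at a feasible point or generates an unbounded sequence.

**Proof:** Suppose that the sequence is infinite and bounded. All its points are infeasible, so any feasible accumulation point satisfies Assumption 2.1.

If only finitely many Newton directions are accepted, then $\Delta_k$ is eventually a positive constant and the algorithm becomes the Armijo gradient method. For a continuously differentiable function, every accumulation point of that method is stationary [16]. By Assumption 2.2, stationary points of $f$ are feasible. Lemma 2.1 then gives $v(x_k)\to0$ along a subsequence, which forces a further acceptance.

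Hence infinitely many directions are accepted. Each acceptance gives $\Delta_{k+1}\le\gamma\Delta_k$, so the accepted directions tend to zero. Since $g(x_k)\leqq-g'(x_k)v(x_k)$, the corresponding points have a feasible accumulation point $x^*$.

Take one of these points close to $x^*$. By Theorem 2.1, Algorithm 2.1 started there stops within $\lfloor\theta^{-2}\rfloor$ steps. By (2.4) and Lemma 2.1 with $\eta=\gamma-\mu$, its run satisfies $d_{k+1}\le\gamma d_k$. Algorithm 2.2 therefore accepts every step of this run and stops, a contradiction. □

## 3. The Convex Case

For convex systems, Lemma 2.2 applies from the first iteration onward, because its part a) controls the total effect of curvature.

**Assumption 3.1.** Each $g^j$ is convex, $g(z)<0$, and the closed ball of radius $r>0$ about $z$ is feasible. The point $x_0$ is infeasible, and $\nabla g^j$ has Lipschitz constant $L_j$ on the closed ball of radius $R\triangleq\|x_0-z\|$ about $z$. □

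Let

$$\kappa\triangleq\max_j\frac{L_j}{|g^j(z)|}. \tag{3.1}$$

The algorithm uses none of $z$, $r$, $R$ and $\kappa$.

**Theorem 3.1:** Suppose that Assumption 3.1 holds and $\lambda\in(1,2]$.

a) Algorithm 2.1 is well defined and stops at a feasible point after $N$ steps, where

$$N\le\frac{R^2}{r^2}+\frac{\kappa R^2}{4(\lambda-1)}. \tag{3.2}$$

b) If $\lambda<2$, then also, with a constant $C_\lambda$ depending only on $\lambda$,

$$N\le C_\lambda\Big(\kappa R^2+n\log\frac{2R}{r}\Big). \tag{3.3}$$

**Proof:** By convexity $G(x,y)\leqq g(y)$, so (2.1) is always consistent and $d_0\le R$. It suffices to bound the length $N$ of an arbitrary run.

Let $h_k\triangleq\langle u_k,y_k-z\rangle$. Taking $y=z+ru_k$ and $y=z$ in (2.5) gives

$$h_k\ge r,\qquad h_k\ge\sum_j\xi_k^j|g^j(z)|. \tag{3.4}$$

We also have the usual Fejér identity

$$\|x_{k+1}-z\|^2=\|x_k-z\|^2-2\lambda d_kh_k-\lambda(2-\lambda)d_k^2. \tag{3.5}$$

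Thus all the $x_k$, and the points $y_k$ between them, are within distance $R$ of $z$. Since $G(x_i,y_i)\leqq0$, it follows that $g^j(y_i)\le L_jd_i^2/2$. Now (2.5) and (3.4) yield

$$\langle u_k,y_i-y_k\rangle\le\tfrac12\kappa h_kd_i^2. \tag{3.6}$$

a) Let $w>0$ solve $w/r+\kappa w^2/(8\mu)=1$. By (3.6) and Lemma 2.2 a), the left side of (2.9) is at most

$$-h_k\Big(1-\frac{\kappa w^2}{8\mu}\Big)=-\frac{h_kw}{r}\le-w.$$

Hence $N\le R^2/w^2$. Finally,

$$\frac1{w^2}=\frac1{rw}+\frac\kappa{8\mu}\le\frac1{2r^2}+\frac1{2w^2}+\frac\kappa{8\mu},$$

which gives (3.2).

b) We first show that the steps become short. Put $K=\kappa R^2$, $\rho_k=d_{k+1}/d_k$ and $b_k=\kappa h_{k+1}d_{k+1}/2$. By (2.4) and (3.6), $\rho_k(\rho_k-\mu)\le b_k$, and so $\rho_k\le\mu+\sqrt{b_k}$. By (3.5), $\sum_kb_k\le K/4$. The arithmetic-geometric mean and Cauchy–Schwarz inequalities give

$$d_k\le R\Big(\mu+\sqrt{K/(4k)}\Big)^k\le R(\lambda/2)^k\quad\text{for }k\ge\max\{1,K/(1-\mu)^2\}. \tag{3.7}$$

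Let $\sigma=r/R<1$ and $\eta=\mu(1-\mu)\sigma^2/16$. Let $k_0$ be the least positive integer such that

$$k_0\ge K/(1-\mu)^2,\qquad(1+K)(\lambda/2)^{k_0}\le\eta.$$

Suppose that $N>k_0$. Since $h_k\le R$, (3.6) and (3.7) show that the run starting at $x_{k_0}$ satisfies (2.7). Moreover, for $k\ge k_0$,

$$\|y_k-x_{k_0}\|\le2\sum_{i\ge k_0}d_i\le\frac{4R\eta}{1-\mu}\le\frac r2.$$

By (3.4), the unit vector $\bar e$ along $x_{k_0}-z$ therefore satisfies $\langle u_k,\bar e\rangle\ge\sigma/2$ for $k\ge k_0$.

Let $\ell'$ be the least positive integer with $(\lambda/2)^{\ell'}\le\sigma^2/8$. As $\mu+\eta\le\lambda/2$,

$$\eta/\mu+(\mu+\eta)^{\ell'}<\sigma^2/4.$$

If $N-k_0>n\ell'$, Lemma 2.3 would produce $n+1$ linearly independent vectors in $\mathbb R^n$. Thus in every case $N\le k_0+n\ell'$. Since $k_0=O(K+\log(2/\sigma))$ and $\ell'=O(\log(2/\sigma))$, with constants depending only on $\lambda$, (3.3) follows. □

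## 4. The Examples

We now examine the sharpness of these results. Let $\Gamma$ be a positive definite $n\times n$ matrix with unit diagonal and columns $\Gamma_j$. Choose unit vectors $a_1,\ldots,a_n$ with Gram matrix $\Gamma$, and set $g^j(x)=\langle a_j,x\rangle$ and $x^*=0$.

Then $p=n$, and $\theta^2$ is the minimum of $\xi^T\Gamma\xi$ over the unit simplex. In particular, $n\theta^2$ is at least the smallest eigenvalue of $\Gamma$. The vector $g(x_0)$ can be prescribed freely, and every run can be scaled to start arbitrarily close to $x^*$.

We use the following rule, which is immediate from (2.1):

$$g^j(x)=d>0,\quad g(x)-d\Gamma_j\leqq0\quad\Longrightarrow\quad v(x)=-da_j,\quad g(x+\lambda v(x))=g(x)-\lambda d\Gamma_j. \tag{4.1}$$

**Example 4.1** (the bounds $\lfloor\theta^{-2}\rfloor$, $p$ and $R^2/r^2$). Let $\lambda\in(1,2]$ and $0<b<1/(2n+2)$. Let $\Gamma$ be tridiagonal with off-diagonal entries $-b$. Then $(1-2b)/n\le\theta^2\le1/n$, so that $\lfloor\theta^{-2}\rfloor=n$. Put $d_k=(\mu b)^k$ and

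$$g(x_0)=(1,-bd_0,-bd_1,\ldots,-bd_{n-2}).$$

We claim that, for $k<n$, rule (4.1) applies at $x_k$ with $j=k+1$ and $d=d_k$. Inductively, the only other values affected by this step, when present, are $g^k=-\mu d_{k-1}$ and $g^{k+2}=-bd_k$. At the Newton point they equal $-\mu d_{k-1}(1-b^2)$ and $0$, so the rule applies. After the step,

$$g^k=-\mu d_{k-1}(1-\lambda b^2)<0,\qquad g^{k+1}=-\mu d_k,\qquad g^{k+2}=d_{k+1}.$$

The algorithm therefore takes exactly $n=p=\lfloor\theta^{-2}\rfloor$ steps.

In Theorem 3.1 we may take $\kappa=0$, $z=-te$ and $r=t\theta$. Then $R/r\to1/\theta$ as $t\to\infty$, so the integer part of (3.2) is attained as well. We do not claim that the curvature term in (3.2) is sharp. □

**Example 4.2** (the bound $p\ell$). Let $\lambda\in(1,2)$ and $c=1-\delta$, with $\delta>0$ small. First take $n=2$ and

$$\Gamma=\begin{pmatrix}1&-c\\-c&1\end{pmatrix}, \tag{4.2}$$

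with $g(x_0)=(1,-c)$. Define $d_0=1$, $d_1=\mu c$ and $d_{k+1}=\lambda cd_k-\mu d_{k-1}$. Summing this recursion gives

$$d_{k+1}=\mu d_k-\mu\delta-\lambda\delta(d_1+\cdots+d_k). \tag{4.3}$$

As long as the terms are positive, $d_{k+1}\le\mu d_k-\mu\delta$. Hence (4.1) applies to the two constraints alternately, and their values at $x_k$, $k\ge1$, are $d_k$ and $-\mu d_{k-1}$.

There is a first index $J$ with $d_J\le0$. Each $d_k$ is a nonzero polynomial in $\delta$, so by excluding countably many $\delta$ we may assume that $d_J<0$. From (4.3), $d_{k+1}\ge\mu d_k-2\delta/(1-\mu)$ for $k<J$, and therefore

$$\mu^J\le2\delta/(1-\mu)^2. \tag{4.4}$$

Now let $n$ be even. We arrange for $n/2$ copies of this run to take place one after another. Let $\Gamma$ have $n/2$ diagonal blocks (4.2). Couple the first index of block $i+1$ to both indices of block $i$ by symmetric entries $-b$, where $0<b\le\delta/6$, and let all remaining entries vanish.

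Put $D_1=1$ and $D_{i+1}=\mu bd_{J-1}D_i$. Start block 1 at $(1,-c)$ and block $i+1$ at

$$\Big(-bD_i\big[\lambda(d_0+\cdots+d_{J-2})+d_{J-1}\big],\ -cD_{i+1}\Big).$$

Suppose that block $i$ has values $D_i(1,-c)$, the earlier blocks are negative, and the later ones have their initial values. Let block $i$ perform its $J$ steps, scaled by $D_i$. Only its two neighbors are affected:

- The first value of block $i+1$ is nonpositive at each of these Newton points and zero at the last. After the last step, that block has values $D_{i+1}(1,-c)$.
- The values of block $i-1$, namely $D_{i-1}d_J$ and $-\mu D_{i-1}d_{J-1}$, rise by at most $2bD_i/(1-\mu)=O(b^2)D_{i-1}$. They remain negative if $b$ is small enough.

Thus (4.1) applies throughout, and the algorithm takes $N=nJ/2$ steps. The smallest eigenvalue of $\Gamma$ is at least $\delta-3b\ge\delta/2$, and equal weights on one block give $\xi^T\Gamma\xi=\delta/2$. Hence $\delta/(2n)\le\theta^2\le\delta/2$. By (4.4),

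$$N\ge\frac n2\cdot\frac{\log\big((1-\mu)^2/(4n\theta^2)\big)}{\log(1/\mu)}=\Big(\frac12-o(1)\Big)p\ell\quad\text{as }\delta\to0. \tag{4.5}$$

The restriction $\lambda<2$ in Theorem 2.1 b) is necessary. For $\lambda=2$ and $c=\cos\varphi$, the single block has $d_k=\cos k\varphi$ and $\theta=\sin(\varphi/2)$. It takes $\lceil\pi/(2\varphi)\rceil$ steps, which is asymptotic to $\pi/(4\theta)$ as $\varphi\to0$. □

In these linear examples the Newton points are themselves feasible, but the local lower bounds do not depend on this. Add $\|x\|^2$ to every $g^j$, which leaves $p$ and $\theta$ unchanged. Then no $y_k$ is feasible, since $g^j(y_k)=d_k^2$ for each constraint active in (2.1).

After rescaling, the added term tends to zero as $x_0\to0$ along a ray. The solution of a strictly convex, strictly feasible quadratic program depends continuously on its data [17]. The finitely many infeasible iterates of each example therefore remain infeasible, and testing the Newton points would not shorten these runs.

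**Example 4.3** (the range of $\lambda$). If $0<\lambda\le1$, take $g(x)=x^2-1$ on $\mathbb R$. For $x>1$,

$$x+\lambda v(x)\ge\tfrac12(x+1/x)>1,$$

so (1.2) never stops, however close to 1 it starts.

If $\lambda>2$, take (4.2) with $c=2\sqrt\mu/\lambda<1$ and $g(x_0)=D(1,-\sqrt\mu)$, where $D>0$ is arbitrary. Since $c<\sqrt\mu$, rule (4.1) applies and gives

$$g(x_1)=D\sqrt\mu\,(-\sqrt\mu,1).$$

This is the initial vector with its components exchanged and multiplied by $\sqrt\mu>1$. The iterates diverge without becoming feasible.

For $1<\lambda<2$, the same computation shows that relaxation on one violated inequality at a time converges to the vertex and never stops. Newton's method leaves that orbit because it takes both inequalities into account. □

Combining Example 4.3 with Theorem 2.1, we obtain the answer to the question of Section 1.

**Theorem 4.1:** Let $\lambda>0$. The iteration (1.2) reaches a feasible point in finitely many steps from all points of some neighborhood of $x^*$, for every continuously differentiable system and every $x^*$ satisfying Assumption 2.1, if and only if $1<\lambda\le2$. □
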